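\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assu}{Assumption}[section]

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bm}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\numberwithin{equation}{section}

\begin{document}

\title[Convergence of iterative state and parameter estimation]{Sharp local and global convergence of iterative observer-based state and parameter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Aalto's method for estimating the initial state and the parameters of a system with a skew-adjoint generator, in which back and forth nudging alternates with Gauss--Newton steps. For bilinear problems, the minimizer of the output error was known to be attractive when the observer gain is constant and small and the residual is small compared with the gain. We give a necessary and sufficient condition for exponential attractivity, valid for every gain and every residual. At gain zero, the same condition yields convergence to the open loop minimizer under vanishing gains, which had been left open. With a step length control the method converges from every initial guess and for all data, under observability and compactness assumptions. For linear source estimation we remove both the smallness of the gain and the observability assumption.

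\medskip
\noindent{\it Keywords: Parameter estimation, back and forth nudging, Gauss--Newton method, output error minimization, global convergence}

\smallskip
\noindent{\it 2020 AMS subject classification: 93B30, 35R30, 93C25, 65J22}
\end{abstract}

\maketitle

\section{Introduction}

This paper determines when the iterative estimator of Aalto \cite{Aalto18} converges. The estimator recovers the initial state and the parameter of a system from a noisy output on a fixed interval $[0,T]$. It updates the state by the back and forth nudging (BFN) method of Auroux and Blum \cite{AB05}, and it updates the parameter by a Gauss--Newton step between the forward and the backward sweep.

The systems under consideration are
\[
\begin{cases}
\dot z=A(\theta)z+B\theta+f+\eta, \qquad A(\theta)=A_0+\Delta A(\theta),\\
y=Cz+\nu,
\end{cases}
\]
where $\Delta A$ is linear, $f$ is known, and $\eta$ and $\nu$ are unknown disturbances. The problem is called \emph{linear} if $\Delta A=0$ and \emph{bilinear} if $B=0$. For a gain $\kappa\ge0$ and a candidate $x=(\zeta,\theta)$, let $z_\kappa[x]$ solve
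\begin{equation}\label{eq:fwd}
\dot z=A(\theta)z+B\theta+f+\kappa C^*(y-Cz),\qquad z(0)=\zeta,
\end{equation}
and let $r_\kappa(x)=y-Cz_\kappa[x]$ be the residual. Given a prior $\theta_0$ and a weight $U_0$, the aim is to minimize
\begin{equation}\label{eq:cost}
J_\kappa(x)=\tfrac12\norm{r_\kappa(x)}_{L^2(0,T;\Ys)}^2+\tfrac12\ip{\theta-\theta_0,U_0(\theta-\theta_0)}.
\end{equation}

For exactly observable systems with skew-adjoint generators, Aalto proved that the minimizer is an attractive fixed point \cite[Theorems~3.1 and~4.1]{Aalto18}. Both proofs expand the iteration at $\kappa=0$ and apply to small gains. In the bilinear case, the bound obtained for the spectral radius is
\[
1-(\alpha-M_1\norm{\chi})\kappa+\Oh(\kappa^2)+M_2\norm{\chi}^{1/2},
\]
where $\chi$ is the optimal residual. This requires $\norm{\chi}=\Oh(\kappa^2)$, so it gives nothing when the gains tend to zero, as they must if the classical cost $J_0$ is to be minimized. That case is left open in \cite[Remark~4.3]{Aalto18}.

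Our main results concern the bilinear case. Let $W$, $E$ and $G$ be the state, mixed and parameter blocks of the Hessian of $J_\kappa$ at a critical point. Let $U$ be the Gauss--Newton approximation of $G$, and let $\beta\in(0,1]$ be the length of the Gauss--Newton step. Theorem~\ref{thm:const} shows that, for every $\kappa>0$ and every residual, the critical point is exponentially attractive if and only if
\begin{equation}\label{eq:crit}
E^*W^{-1}E\ \prec\ G\ \prec\ \frac2\beta U+\kappa E^*(I-\kappa W)^{-1}E.
\end{equation}
Here $R_1\prec R_2$ means that $R_2-R_1\ge\epsilon I$ for some $\epsilon>0$. Theorem~\ref{thm:vanish} settles the open case: condition \eqref{eq:crit} at $\kappa=0$ gives local convergence for all small gains with $\kappa_j\to0$ and $\sum\kappa_j=\infty$, and it is necessary apart from borderline cases. Theorem~\ref{thm:global} removes the restriction to nearby initial guesses. In the linear case, we show that for any constant gain the method converges exactly when a minimizer exists.

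As in \cite{Aalto18}, the operators $C$ and $\Delta A(\theta)$ are bounded, and we do not discuss identifiability. Global convergence means convergence from every initial guess. The limit need not be the global minimizer, since by \eqref{eq:crit} every nondegenerate local minimizer is attractive for small $\beta$.

The method of \cite{Aalto18} descends from the sequential estimator of Moireau, Chapelle and Le Tallec \cite{Moireau08}, and we know of no later improvement of its convergence theory. More is known when the parameter is given. For exact data, see Ramdani, Tucsnak and Weiss \cite{Ramdani10}, and, without exact observability, Haine \cite{Haine} and Brivadis \emph{et al.} \cite{Brivadis}. For noisy data, Aalto \cite[Theorems~3.1 and~3.3]{Aalto16} treats vanishing gains and arbitrary constant gains. Limitations of BFN for dissipative systems are described by Farhat, Titi and Victor \cite{Farhat}. Cost functions built on a forward observer are used for parameter estimation in \cite{Ahmad,Martinez}, where the feedback serves to forget the initial state. Safeguarded Gauss--Newton methods for variational data assimilation are analysed by Cartis \emph{et al.} \cite{Cartis}.

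\section{Background and preliminary results}

\subsection{Observers and the BFN method}

The state, output and parameter spaces $\Xs$, $\Ys$ and $\Theta$ are real separable Hilbert spaces. Complex spaces are regarded as real ones. We assume that
\[
C\in\Ls(\Xs,\Ys),\quad \Delta A\in\Ls(\Theta,\Ls(\Xs)),\quad B\in L^2(0,T;\Ls(\Theta,\Xs)),\quad f\in L^1(0,T;\Xs),
\]
and that $U_0\in\Ls(\Theta)$ is self-adjoint with $U_0\ge\delta I$, $\delta>0$. The measurement $y\in L^2(0,T;\Ys)$ is arbitrary. Solutions are mild solutions, and $M$ denotes a constant that may change from line to line.

\begin{assu}\label{assu}
For each $\theta$, the operator $A(\theta)$ is skew-adjoint for an equivalent inner product $\ip{\cdot,\cdot}_\theta$ on $\Xs$. The adjoint $C^*$ is the same for all these inner products.
\end{assu}

This assumption is in force throughout. Its second part is not listed in \cite[Assumption~4.1]{Aalto18}, but the method there is written with a single operator $C^*$, which is not differentiated in the sensitivity equation. It holds if the norm does not depend on $\theta$, and also in the wave equation example of \cite{Aalto18}. Our local results use the assumption only near the parameter in question. The system is \emph{exactly observable at $\theta$} if, for some $\gamma>0$,
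\[
\norm{Ce^{A(\theta)\cdot}v}_{L^2(0,T;\Ys)}\ge\gamma\norm{v}_\theta\qquad\text{for all }v\in\Xs.
\]

One iteration with gain $\kappa$ maps $x=(\zeta,\theta)$ to $h_\kappa(x)=x'=(\zeta',\theta')$ as follows. The forward sweep computes $z=z_\kappa[x]$ and its derivative $\Pi$ with respect to $\theta$, which for $\xi\in\Theta$ solves
\[
\tfrac{d}{dt}\Pi\xi=(A(\theta)-\kappa C^*C)\Pi\xi+\Delta A(\xi)z+B\xi,\qquad \Pi(0)=0.
\]
With $P=C\Pi\in\Ls(\Theta,L^2(0,T;\Ys))$, put
\[
U=U_0+P^*P,\qquad p_\kappa(x)=\nabla_\theta J_\kappa(x)=U_0(\theta-\theta_0)-P^*r_\kappa(x).
\]
The parameter update is
\begin{equation}\label{eq:GN}
\theta'=\theta+d,\qquad d=-\beta U^{-1}p_\kappa(x).
\end{equation}
The backward sweep, written in the original time variable, is
\begin{equation}\label{eq:bwd}
\begin{cases}
\dot w=A(\theta')w+B\theta'+f-\kappa C^*(y-Cw),\\
w(T)=z(T)+\Pi(T)d,
\end{cases}
\qquad \zeta'=w(0).
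\end{equation}
For gains $\kappa_j>0$, the estimates $x_j=(\zeta_j,\theta_j)$ are given by $x_{j+1}=h_{\kappa_j}(x_j)$. With $\beta=1$ this is the method analysed in \cite{Aalto18}. The damped version $\beta<1$ is proposed in \cite[Remark~4.1]{Aalto18}.

\subsection{Preliminary results}

The groups $S^\pm(t)=e^{(\pm A(\theta)-\kappa C^*C)t}$ are adjoint to each other for $\ip{\cdot,\cdot}_\theta$, and they are contractive in $\norm{\cdot}_\theta$ for $t\ge0$. Define
\[
\Psi v=CS^+(\cdot)v\in L^2(0,T;\Ys),\qquad
g_\kappa(x)=-\int_0^TS^-(t)C^*r_\kappa(x)(t)\,dt.
\]
Since $r_\kappa(\zeta+v,\theta)=r_\kappa(x)-\Psi v$, we have
\begin{equation}\label{eq:quad}
J_\kappa(\zeta+v,\theta)=J_\kappa(x)+\ip{g_\kappa(x),v}_\theta+\tfrac12\norm{\Psi v}^2.
\end{equation}
So $g_\kappa$ is the gradient with respect to $\zeta$ for the inner product $\ip{\cdot,\cdot}_\theta$. Differentiating $\norm{S^+(t)v}_\theta^2$ for $v$ in the domain of $A_0$, and using density, gives the energy identity
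\begin{equation}\label{eq:energy}
2\kappa\norm{\Psi v}^2=\norm{v}_\theta^2-\norm{S^+(T)v}_\theta^2 .
\end{equation}

\begin{lma}\label{lma:smooth}
The quantities $z_\kappa[x]\in C([0,T];\Xs)$, $r_\kappa(x)$, $g_\kappa(x)$, $J_\kappa(x)$ and $h_\kappa(x)$ are real-analytic in $(\kappa,x)$. They and their derivatives are bounded on bounded sets. If $B=0$, the first three are functions of $(\kappa,\zeta,\Delta A(\theta))$ with the same properties on $\mathbb R\times\Xs\times\Ls(\Xs)$.
\end{lma}

\begin{proof}
The operator $A_0$ generates a group. The solution of $\dot u=\pm A_0u+\Lambda u+\varphi$, $u(0)=u_0$, is given by its perturbation series. The $n$th term is $n$-linear in $\Lambda\in\Ls(\Xs)$, linear in $(u_0,\varphi)$, and bounded by
\[
M\frac{(MT\norm{\Lambda})^n}{n!}\big(\norm{u_0}+\norm{\varphi}_{L^1}\big).
\]
Thus the solution map is analytic, with derivatives bounded on bounded sets. All the listed quantities are composed of this map, bounded multilinear maps, and the inversion of $U\ge\delta I$.
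\end{proof}

The next lemma compares different gains. Its second statement is a variant of \cite[Lemma~2.1]{Aalto18}.

\begin{lma}\label{lma:gain}
Let $\tau=T\norm{CC^*}$. For $\kappa,\tilde\kappa\ge0$ we have $J_{\tilde\kappa}\le e^{2\tau|\kappa-\tilde\kappa|}J_\kappa$. If the system is exactly observable at $\theta$, then $\norm{\Psi v}\ge\gamma_\kappa\norm{v}_\theta$ with $\gamma_\kappa=\gamma/(1+\kappa\tau)$.
\end{lma}

\begin{proof}
The function $z_\kappa[x]$ solves \eqref{eq:fwd} with gain $\tilde\kappa$ and the extra load $(\kappa-\tilde\kappa)C^*r_\kappa$. Hence
\[
r_{\tilde\kappa}(t)=r_\kappa(t)+(\kappa-\tilde\kappa)\int_0^tCe^{(A(\theta)-\tilde\kappa C^*C)(t-s)}C^*r_\kappa(s)\,ds.
\]
The kernel has norm at most $\norm{CC^*}$, so $\norm{r_{\tilde\kappa}}\le(1+\tau|\kappa-\tilde\kappa|)\norm{r_\kappa}$. This proves the first claim. For the second, take $\tilde\kappa=0$ and set $y$, $f$ and $B$ to zero.
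\end{proof}

In place of an expansion in $\kappa$, we use an exact formula: a BFN sweep is a gradient step of length $2\kappa$. For a known parameter this is implicit in the proof of \cite[Theorem~3.3]{Aalto16}.

\begin{lma}\label{lma:grad}
For every $\kappa\ge0$,
\begin{equation}\label{eq:grad}
\zeta'=\zeta-2\kappa g_\kappa(\zeta,\theta')+\varrho,
\end{equation}
where $\norm{\varrho}\le M\norm{d}^2$ uniformly for $(\kappa,x)$ in bounded sets and $\beta\in(0,1]$. If $\Delta A=0$, then $\varrho=0$. For $\kappa>0$, the fixed points of $h_\kappa$ are the critical points of $J_\kappa$.
\end{lma}

\begin{proof}
Let $z'=z_\kappa[\zeta,\theta']$, $r'=y-Cz'$ and $e=w-z'$. Subtracting \eqref{eq:fwd} from \eqref{eq:bwd} gives
\[
\dot e=(A(\theta')+\kappa C^*C)e-2\kappa C^*r'.
\]
Solving backward from $T$, with $S^-$ taken at $\theta'$, we obtain
\[
\zeta'-\zeta=e(0)=S^-(T)e(T)+2\kappa\int_0^TS^-(t)C^*r'(t)\,dt.
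\]
This is \eqref{eq:grad} with $\varrho=S^-(T)\big(z(T)+\Pi(T)d-z'(T)\big)$. The expression in parentheses is a Taylor remainder. It is $\Oh(\norm{d}^2)$ by Lemma~\ref{lma:smooth}, and it vanishes if $\Delta A=0$. Finally, $\theta'=\theta$ means $p_\kappa(x)=0$. In that case $\varrho=0$, and $\zeta'=\zeta$ means $g_\kappa(x)=0$.
\end{proof}

By \eqref{eq:energy}, this gradient step is never too long, however large the gain is.

\begin{lma}\label{lma:descent}
Let $g'=g_\kappa(\zeta,\theta')$. For some $\tilde\theta$ on the segment from $\theta$ to $\theta'$,
\[
J_\kappa(x')\le J_\kappa(x)-\frac1\beta\ip{Ud,d}+\frac12D_\theta^2J_\kappa(\zeta,\tilde\theta)(d,d)-\kappa\norm{g'}_{\theta'}^2+D_\zeta J_\kappa(x')\varrho .
\]
\end{lma}

\begin{proof}
By Taylor's formula and \eqref{eq:GN}, the first three terms on the right add up to $J_\kappa(\zeta,\theta')$. By \eqref{eq:quad} and \eqref{eq:energy},
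\[
J_\kappa(\zeta-2\kappa g',\theta')\le J_\kappa(\zeta,\theta')-\kappa\norm{g'}_{\theta'}^2.
\]
Convexity in $\zeta$ gives $J_\kappa(x')\le J_\kappa(\zeta'-\varrho,\theta')+D_\zeta J_\kappa(x')\varrho$, and $\zeta'-\varrho=\zeta-2\kappa g'$.
\end{proof}

We also use an elementary fact. If $V_j\ge0$, $\sigma>0$, $\kappa_j\to0$ and $\sum\kappa_j=\infty$, then
\begin{equation}\label{eq:rec}
V_{j+1}\le(1-\sigma\kappa_j)V_j+M\kappa_j^2\ \text{ for all }j\quad\Longrightarrow\quad V_j\to0.
\end{equation}
Indeed, for each $\epsilon>0$ and all large $j$ we have $V_{j+1}-\epsilon\le(1-\sigma\kappa_j)(V_j-\epsilon)$.

\section{Linear parameter estimation}

In this section $\Delta A=0$, $A_0$ is skew-adjoint, and $\beta=1$. Write $r^0=r_\kappa(0,\theta_0)$, so that $r_\kappa(x)=r^0-\Psi\zeta-P(\theta-\theta_0)$. Then \eqref{eq:GN} becomes
\begin{equation}\label{eq:lintheta}
\theta'=\theta_0+U^{-1}P^*(r^0-\Psi\zeta).
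\end{equation}
It follows that $r_\kappa(\zeta,\theta')=R(r^0-\Psi\zeta)$, where
\[
R=I-PU^{-1}P^*=(I+PU_0^{-1}P^*)^{-1}.
\]
Lemma~\ref{lma:grad} now gives
\begin{equation}\label{eq:landweber}
\zeta'=\zeta-2\kappa(\Sigma_\kappa\zeta-c_\kappa),\qquad \Sigma_\kappa=\Psi^*R\Psi,\quad c_\kappa=\Psi^*Rr^0.
\end{equation}
This is Landweber's iteration \cite{Landweber} for the problem from which the parameter has been eliminated. Since $0\le R\le I$, the energy identity yields
\begin{equation}\label{eq:sandwich}
e^{-2\kappa\tau}I\le S^+(T)^*S^+(T)\le I-2\kappa\Sigma_\kappa\le I.
\end{equation}
By convexity, the minimizers of $J_\kappa$ are the pairs in which $\Sigma_\kappa\zeta=c_\kappa$ and the parameter is given by \eqref{eq:lintheta}.

\subsection{Optimization problem with feedback}

\begin{thm}\label{thm:lin}
Let $\kappa_j=\kappa>0$ be arbitrary. The estimates $x_j$ converge in norm if and only if $J_\kappa$ has a minimizer. The limit $(\zeta^o,\theta^o)$ is the minimizer whose state component is closest to $\zeta_1$. If the system is exactly observable, there is a unique minimizer, and
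\[
\norm{\zeta_{j+1}-\zeta^o}\le(1-\alpha_\kappa\kappa)\norm{\zeta_j-\zeta^o},\qquad
\alpha_\kappa=\frac{4\delta\gamma_\kappa^2}{2\delta+T^2\norm{C}^2\norm{B}_{L^2}^2}.
\]
\end{thm}

\begin{proof}
A limit is a fixed point, hence a minimizer. Conversely, if $\Sigma_\kappa\bar\zeta=c_\kappa$, then $\zeta_{j+1}-\bar\zeta=(I-2\kappa\Sigma_\kappa)^j(\zeta_1-\bar\zeta)$. By \eqref{eq:sandwich} and the spectral theorem, these powers converge strongly to the orthogonal projection onto $\ker\Sigma_\kappa$. The parameters converge by \eqref{eq:lintheta}.

From $\norm{\Pi(t)}\le\sqrt t\,\norm{B}_{L^2}$ we get $\norm{P}^2\le\frac12T^2\norm{C}^2\norm{B}_{L^2}^2$. Moreover $R\ge\delta(\delta+\norm{P}^2)^{-1}I$. Under exact observability, Lemma~\ref{lma:gain} therefore gives $2\Sigma_\kappa\ge\alpha_\kappa I$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\subsection{Optimization problem without feedback}

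In \cite[Theorem~3.2]{Aalto18}, both exact observability and $\sum\kappa_j^2<\infty$ are assumed. Either of the two can be dropped.

\begin{thm}\label{thm:linzero}
Let $\kappa_j\to0$.
\begin{itemize}
\item[(a)] If the system is exactly observable, then $x_j$ converges to the minimizer of $J_0$ for every $x_1$ if and only if $\sum\kappa_j=\infty$.
\item[(b)] If $J_0$ has a minimizer, $\sum\kappa_j=\infty$ and $\sum\kappa_j^2<\infty$, then $x_j$ converges in norm to a minimizer of $J_0$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\Sigma_0\zeta^o=c_0$ and $e_j=\zeta_j-\zeta^o$. As $\Sigma_\kappa$ and $c_\kappa$ are smooth in $\kappa$,
\begin{equation}\label{eq:linerr}
e_{j+1}=(I-2\kappa_j\Sigma_{\kappa_j})e_j+\Oh(\kappa_j^2).
\end{equation}
Sufficiency in (a) follows from $\norm{I-2\kappa\Sigma_\kappa}\le1-\alpha_\kappa\kappa$ and \eqref{eq:rec}. If $\sum\kappa_j<\infty$, then by \eqref{eq:sandwich} the distance between two sequences $\zeta_j$ is at least $e^{-2\tau\sum\kappa_j}$ times their initial distance. So at most one of them converges to $\zeta^o$.

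In (b), the $e_j$ are bounded by \eqref{eq:sandwich} and \eqref{eq:linerr}. We may therefore replace $\Sigma_{\kappa_j}$ by $\Sigma_0$ in \eqref{eq:linerr}. For large $m$ and $n>m$, the vector $e_n$ is then within $M\sum_{j\ge m}\kappa_j^2$ of $\prod_{j=m}^{n-1}(I-2\kappa_j\Sigma_0)e_m$. By the spectral theorem, the latter converges to an element of $\ker\Sigma_0$ as $n\to\infty$. Hence $(e_n)$ is a Cauchy sequence with limit in $\ker\Sigma_0$. In both cases the parameters converge by \eqref{eq:lintheta}.
\end{proof}

\section{Bilinear parameter estimation}

From now on $B=0$. For the two local theorems, fix $\kappa\ge0$ and a critical point $x^o=(\zeta^o,\theta^o)$ of $J_\kappa$, and assume exact observability at $\theta^o$. We equip $\Xs$ with $\ip{\cdot,\cdot}_{\theta^o}$ and write the Hessian as
\[
H=\nabla^2J_\kappa(x^o)=\bm{W&E\\E^*&G}.
\]
Here $W=\Psi^*\Psi\succ0$ by Lemma~\ref{lma:gain}, and $I-\kappa W\ge\frac12I$ by \eqref{eq:energy}. With $U$ evaluated at $x^o$, set
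\[
\Gamma_-=G-E^*W^{-1}E,\qquad \Gamma_+=\frac2\beta U+\kappa E^*(I-\kappa W)^{-1}E-G.
\]
Condition \eqref{eq:crit} says that $\Gamma_\pm\succ0$. Since $\Gamma_-$ is a Schur complement of $H$, the inequality $\Gamma_-\succ0$ is equivalent to $H\succ0$.

We have not assumed that the inner product depends continuously on $\theta$. The proof of the next lemma shows that this follows from observability.

\begin{lma}\label{lma:Dg}
We have $Dg_\kappa(x^o)(v,\xi)=Wv+E\xi$.
\end{lma}

\begin{proof}
Write $\ip{u,v}_\theta=\ip{Q(\theta)u,v}$, so that $\nabla_\zeta J_\kappa=Q(\theta)g_\kappa$. Differentiation in $\zeta$ gives
\begin{equation}\label{eq:Q}
\Psi^*\Psi=Q(\theta)D_\zeta g_\kappa .
\end{equation}
Both $\Psi^*\Psi$ and $D_\zeta g_\kappa$ are analytic in $\theta$, and at $\theta^o$ they equal the invertible operator $W$. Hence $Q$ is analytic near $\theta^o$. The claim follows from the product rule, because $Q(\theta^o)=I$ and $g_\kappa(x^o)=0$.
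\end{proof}

For a constant gain, we call $x^o$ \emph{exponentially attractive} if there are $M$ and $q<1$ such that $\norm{h_\kappa^n(x)-x^o}\le Mq^n\norm{x-x^o}$ for all $n$ and all $x$ near $x^o$. We shall use the principle of linearized instability \cite[Theorem~5.1.5]{Henry}: a fixed point of a $C^2$ map of a Banach space is Lyapunov unstable if the derivative there has spectral radius greater than one.

\begin{thm}\label{thm:const}
Let $\kappa>0$ and $\beta\in(0,1]$. Let $x^o$ be a critical point of $J_\kappa$, and assume exact observability at $\theta^o$. Then $Dh_\kappa(x^o)$ is self-adjoint for an equivalent inner product, and $x^o$ is exponentially attractive if and only if \eqref{eq:crit} holds. If the spectrum of $\Gamma_-$ or $\Gamma_+$ contains a negative number, then $x^o$ is unstable.
\end{thm}

\begin{proof}
Put $L=I-2\kappa W$. By \eqref{eq:energy}, $L=S^+(T)^*S^+(T)$, and $L\succ0$ because $S^+$ is a group. At $x^o$ we have $p_\kappa=0$ and $d=0$. Thus neither $\varrho$ nor the derivative of $U$ contributes to $(v',\xi')=Dh_\kappa(x^o)(v,\xi)$. By \eqref{eq:GN}, \eqref{eq:grad} and Lemma~\ref{lma:Dg},
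\begin{equation}\label{eq:Dh}
\xi'=\xi-\beta U^{-1}(E^*v+G\xi),\qquad v'=Lv-2\kappa E\xi'.
\end{equation}
In the variables $u=v+2\kappa E\xi$ and $\xi$, this reads
\[
u'=L(u-2\kappa E\xi),\qquad \xi'=\xi-\beta U^{-1}\big(E^*u+(G-2\kappa E^*E)\xi\big).
\]
Hence $Dh_\kappa(x^o)$ is similar to $I-N^{-1}K$, where
\[
N=\bm{(2\kappa L)^{-1}&0\\0&\beta^{-1}U},\qquad
K=\bm{L^{-1}W&E\\E^*&G-2\kappa E^*E}.
\]
As $L$ and $W$ commute, $K$ is self-adjoint. So $I-N^{-1}K$ is self-adjoint for the inner product $\ip{N\cdot,\cdot}$, and its norm there equals its spectral radius. This number is less than one exactly when $K\succ0$ and $2N-K\succ0$. It is greater than one exactly when $K$ or $2N-K$ has negative spectrum.

The upper left blocks of $K$ and $2N-K$ are $L^{-1}W\succ0$ and $(\kappa L)^{-1}(I-\kappa W)\succ0$. Using $W^{-1}L=W^{-1}-2\kappa I$ and $2(I-\kappa W)-L=I$, we find that their Schur complements are
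\begin{align*}
G-2\kappa E^*E-E^*W^{-1}LE&=\Gamma_-,\\
\tfrac2\beta U-G+2\kappa E^*E-\kappa E^*L(I-\kappa W)^{-1}E&=\Gamma_+.
\end{align*}
Therefore the spectral radius is less than one exactly when \eqref{eq:crit} holds, and the instability claim follows as well.

If \eqref{eq:crit} holds, then $h_\kappa$ is a contraction near $x^o$ in the norm just constructed. Conversely, exponential attractivity implies $\norm{Dh_\kappa(x^o)^n}\le Mq^n$, so the spectral radius is less than one.
\end{proof}

\begin{rmk}
The recursion \eqref{eq:Dh} is an inexact block Gauss--Seidel method for $H$, and Theorem~\ref{thm:const} is related to the Ostrowski--Reich theorem \cite{Varga}. The energy argument behind that theorem applies when $G\prec\frac2\beta U$. The exact threshold comes from the positivity of $L$, which makes the spectrum real.
\end{rmk}

We turn to gains that tend to zero. A critical point $x^o$ of $J_0$ is called \emph{attractive under vanishing gains} if for each neighbourhood $\mathcal N$ of $x^o$ there is $\epsilon>0$ such that
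\[
\norm{x_1-x^o}\le\epsilon,\qquad 0<\kappa_j\le\epsilon,\qquad \kappa_j\to0,\qquad \textstyle\sum\kappa_j=\infty
\]
imply that $x_j\in\mathcal N$ for all $j$ and $x_j\to x^o$.

The difficulty is that the state error contracts only by a factor $1-\Oh(\kappa_j)$, while the remainder $\varrho$ carries no factor $\kappa_j$. However, $\varrho$ is quadratic in a variable that contracts at a fixed rate. We exploit this with a composite Lyapunov function, as in singular perturbation theory \cite[Chapter~11]{Khalil}, which we take linear in the slow error and quadratic in the fast one.

\begin{thm}\label{thm:vanish}
Let $x^o$ be a critical point of $J_0$, and assume exact observability at $\theta^o$. If
\begin{equation}\label{eq:crit0}
E^*W^{-1}E\prec G\prec\tfrac2\beta U,
\end{equation}
then $x^o$ is attractive under vanishing gains. For $\kappa_j=\kappa_1j^{-s}$ with $0<s<1$, the error is then $\Oh(\kappa_j)$. Conversely, if $x^o$ is attractive under vanishing gains and $\Gamma_\pm$ are invertible, then \eqref{eq:crit0} holds.
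\end{thm}

\begin{proof}
{\bf Part 1: sufficiency.}
Since $H\succ0$, we have $G\succ0$ and $\Sigma:=W-EG^{-1}E^*\ge\sigma I$ for some $\sigma>0$. The implicit function theorem gives a smooth map $\vartheta$ near $\zeta^o$ with
\[
p_0(\zeta,\vartheta(\zeta))=0,\qquad \vartheta(\zeta^o)=\theta^o,\qquad D\vartheta(\zeta^o)=-G^{-1}E^*.
\]
Let $|\xi|^2=\ip{U\xi,\xi}$, with $U$ frozen at $\kappa=0$ and $x^o$. Set
\[
a=|\theta-\vartheta(\zeta)|,\qquad b=\norm{\zeta-\zeta^o},
\]
and let $a',b'$ be the same quantities for $x'=h_\kappa(x)$. The following estimates hold for $a,b,\kappa\le\epsilon_0$, where $\epsilon_0$ is small and fixed. Their constants do not depend on $\kappa$.

The operator $I-\beta U^{-1}G$ is self-adjoint for $|\cdot|$, and by \eqref{eq:crit0} its norm is smaller than some $q<1$. For $\kappa=0$, the map $\theta\mapsto\theta'$ fixes $\vartheta(\zeta)$, and near $x^o$ its derivative has norm at most $q$. Smoothness in $\kappa$ gives
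\begin{equation}\label{eq:fast}
|\theta'-\vartheta(\zeta)|\le qa+M\kappa,\qquad \norm{d}\le M(a+\kappa).
\end{equation}
By Lemma~\ref{lma:Dg}, $g_0(\zeta,\vartheta(\zeta))=\Sigma(\zeta-\zeta^o)+\Oh(b^2)$. Hence
\[
g_\kappa(\zeta,\theta')=\Sigma(\zeta-\zeta^o)+\Oh(b^2+a+\kappa),
\]
and \eqref{eq:grad} becomes
\[
\zeta'-\zeta^o=(I-2\kappa\Sigma)(\zeta-\zeta^o)+\Oh(\kappa b^2+a^2+\kappa^2).
\]
In particular $|\vartheta(\zeta')-\vartheta(\zeta)|\le M(\kappa+a^2)$. Fix $q_1\in(q,1)$. For small $\epsilon_0$, these bounds and \eqref{eq:fast} yield a constant $M_1$ with
\begin{equation}\label{eq:ab}
b'\le(1-\sigma\kappa)b+M_1(a^2+\kappa^2),\qquad a'\le q_1a+M_1\kappa.
\end{equation}
By convexity of the square, $a'^2\le q_1a^2+M_1^2\kappa^2/(1-q_1)$. Define
\[
V=b+\lambda a^2,\qquad \lambda=\frac{2M_1}{1-q_1}.
\]
Then $M_1+\lambda q_1=\lambda(1+q_1)/2\le\lambda(1-\sigma\kappa)$ for small $\epsilon_0$, and so
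\begin{equation}\label{eq:V}
V'\le(1-\sigma\kappa)V+M_2\kappa^2.
\end{equation}

Given $\mathcal N$, choose $V_0>0$ so that the neighbourhood $\{V\le V_0\}$ of $x^o$ lies in $\mathcal N\cap\{a,b\le\epsilon_0\}$. By \eqref{eq:V}, it is invariant under $h_\kappa$ for $\kappa\le\min(\epsilon_0,\sigma V_0/M_2)$. Now \eqref{eq:rec} gives $V_j\to0$, that is, $x_j\to x^o$.

If $\kappa_j=\kappa_1j^{-s}$, then $\kappa_j/\kappa_{j+1}=1+o(\kappa_j)$. For large $j$, \eqref{eq:V} gives
\[
V_{j+1}/\kappa_{j+1}\le(1-\sigma\kappa_j/2)V_j/\kappa_j+2M_2\kappa_j.
\]
So $V_j/\kappa_j$ is bounded and $b_j=\Oh(\kappa_j)$. The second inequality in \eqref{eq:ab} gives $a_j=\Oh(\kappa_j)$.

{\bf Part 2: necessity.}
Take $\mathcal N$ closed in the definition, fix $n$, and let the first $n$ gains tend to zero. By continuity, $h_0^n(x_1)\in\mathcal N$ whenever $\norm{x_1-x^o}\le\epsilon$. So $x^o$ is a stable fixed point of $h_0$, and $Dh_0(x^o)$ has spectral radius at most one. This operator acts on the invariant subspace $\{0\}\times\Theta$ as $I-\beta U^{-1}G$. It follows that $\Gamma_+=\frac2\beta U-G\ge0$, and $\Gamma_+\succ0$ by invertibility.

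Now apply Lemma~\ref{lma:descent}. As $(\kappa,x)\to(0,x^o)$, we have $x'\to x^o$ and $D_\zeta J_\kappa(x')\to0$. Therefore
\[
J_\kappa(x')-J_\kappa(x)\le-\tfrac12\ip{\Gamma_+d,d}+o(\norm{d}^2)\le0
\]
for small $\kappa$ and $x$ in some neighbourhood $\mathcal N$ of $x^o$. Take $\epsilon$ corresponding to this $\mathcal N$. Let $\norm{x_1-x^o}\le\epsilon$ and $\kappa_j=\kappa_1/j$ with $\kappa_1$ small. Lemma~\ref{lma:gain} gives $J_{\kappa_j}(x_j)\le e^{2\tau\kappa_1}J_{\kappa_1}(x_1)$. Letting $j\to\infty$ and then $\kappa_1\to0$, we obtain $J_0(x^o)\le J_0(x_1)$. Thus $x^o$ is a local minimizer and $\Gamma_-\ge0$. By invertibility, $\Gamma_-\succ0$.
\end{proof}

The following explicit condition extends the conclusion of \cite[Theorem~4.1]{Aalto18} to all gains. Its threshold for the residual does not shrink to zero with $\kappa$.

\begin{cor}\label{cor:small}
Let $\kappa\ge0$, let $x^o$ be a critical point of $J_\kappa$ with residual $\chi$, and assume exact observability at $\theta^o$. Put
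\[
\ell=T\norm{\Delta A}\max_t\norm{z_\kappa[x^o](t)},\qquad \mu=T^{3/2}\norm{\Delta A}\,\norm{C}\,\norm{\chi}.
\]
Then \eqref{eq:crit} holds for every $\beta\in(0,1]$, provided that
\[
\mu\ell\Big(1+\frac{2\sqrt T\norm{C}}{\gamma_\kappa}\Big)+\frac{\mu^2}{\gamma_\kappa^2}<\delta.
\]
\end{cor}

\begin{proof}
Contractivity of $S^+$ gives $\norm{\Pi(t)}\le\ell t/T$ and $\norm{P}\le\sqrt T\norm{C}\ell$. The second derivative of $z_\kappa$ in the direction $(v,\xi)$ solves the closed loop equation with zero initial value and load $2\Delta A(\xi)(S^+v+\Pi\xi)$. Its norm is thus at most $T\norm{\Delta A}(2\norm{v}\norm{\xi}+\ell\norm{\xi}^2)$. With $\omega=\norm{\Psi v+P\xi}$, we get
\[
\big|\ip{H(v,\xi),(v,\xi)}-\omega^2-\ip{U_0\xi,\xi}\big|\le\mu\big(2\norm{v}\norm{\xi}+\ell\norm{\xi}^2\big).
\]
Taking $v=0$ shows that $G\le U+\mu\ell I\prec2U$. Since $\gamma_\kappa\norm{v}\le\omega+\norm{P}\norm{\xi}$, we also have
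\[
\ip{H(v,\xi),(v,\xi)}\ge\omega^2-\frac{2\mu}{\gamma_\kappa}\omega\norm{\xi}+\Big(\delta-\mu\ell-\frac{2\mu\norm{P}}{\gamma_\kappa}\Big)\norm{\xi}^2.
\]
By hypothesis this form is positive definite in $(\omega,\norm{\xi})$. These two quantities control $\norm{v}$, so $H\succ0$.
\end{proof}

Finally, we allow arbitrary initial guesses. Some damping is then unavoidable, because for $\beta=1$ even a nondegenerate global minimizer can fail to be attractive (Section~\ref{sec:freq}). At iteration $j$, we use as step length the first number $\beta_j$ among $\beta,\beta/2,\beta/4,\dots$ for which the resulting $d$ and $x_{j+1}$ pass the Armijo type test
\begin{equation}\label{eq:test}
J_{\kappa_j}(x_{j+1})\le J_{\kappa_j}(x_j)-\frac1{4\beta_j}\ip{Ud,d}-\kappa_j\norm{g_{\kappa_j}(\zeta_j,\theta_{j+1})}_{\theta_{j+1}}^2 .
\end{equation}
By Lemma~\ref{lma:grad}, the last term is obtained from one BFN sweep with the parameter held at $\theta_{j+1}$.

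\begin{thm}\label{thm:global}
Assume that the system is exactly observable at every $\theta$ and that $\Delta A:\Theta\to\Ls(\Xs)$ is compact. Let the gains satisfy $\sum|\kappa_{j+1}-\kappa_j|<\infty$ and $\sum\kappa_j=\infty$, and let $\kappa\ge0$ be their limit. Then the step lengths $\beta_j$ are well defined. There is a meagre set $\mathcal M\subset\Theta$, depending only on the system, $y$, $U_0$ and $\kappa$, such that the following statements hold.
\begin{itemize}
\item[(a)] If the gain is constant, then for every $x_1$ and every $\theta_0$ the sequence $x_j$ converges in norm to a critical point of $J_\kappa$.
\item[(b)] In general, and in particular if $\kappa=0$, for every $x_1$ a subsequence converges in norm to a critical point of $J_\kappa$. If $\theta_0\notin\mathcal M$, the whole sequence converges.
\item[(c)] For each $c>0$ there is $\beta_0>0$ such that $\beta_j=\beta$ for all $j$ whenever $\beta\le\beta_0$ and $J_{\kappa_1}(x_1)<c$. If moreover the gain is constant and $\theta_0\notin\mathcal M$, then for each such $\beta$ and all such $x_1$ outside a meagre set, the limit is a strict local minimizer and the convergence is exponential.
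\end{itemize}
\end{thm}

The proof is given in Appendix~\ref{app}. Compactness makes the observability estimate uniform, so that the sublevel sets of the cost are bounded. Lemma~\ref{lma:descent} then shows that all short steps are accepted. Part (a) follows from analyticity, by the argument of Absil, Mahony and Andrews \cite{Absil}. That argument does not apply when $\kappa_j\to0$, because the state and the parameter then move on different time scales. For (b) we prove instead that $H$ and $G$ are both invertible at all critical points when the prior is generic. Saddle points are excluded in (c) by the stable manifold argument of Lee \emph{et al.} \cite{Lee}.

\begin{rmk}
Compactness of $\Delta A$ is automatic if $\dim\Theta<\infty$. By (c), the theorem also covers the damped method of \cite{Aalto18} without any test, on any given bounded set of initial guesses, once $\beta$ is small enough.
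\end{rmk}

\section{Examples}

The first example shows that the size of the residual does not decide convergence. The second verifies the assumptions for two partial differential equations.

\subsection{Estimation of a frequency}\label{sec:freq}

Let $\Xs=\Ys=\mathbb C$, $\Theta=\mathbb R$, $A(\theta)=i\theta$, $C=1$, $f=0$ and $T=1$. Take $\theta_0=0$, $U_0=\delta$ and $\beta=1$. Let $y\ge0$ satisfy $\int_0^1y\,dt=1$, and put $m_k=\int_0^1t^ky\,dt$. Then
\[
J_0(\zeta,\theta)=\tfrac12\norm{y}^2+\tfrac12|\zeta|^2-\operatorname{Re}\Big(\zeta\int_0^1e^{i\theta t}y(t)\,dt\Big)+\tfrac\delta2\theta^2.
\]
The integral has modulus at most one, so $x^o=(1,0)$ is the unique global minimizer. There $W=I$, $E=im_1$, $G=\delta+m_2$ and $U=\delta+\frac13$. Hence
\[
\Gamma_-=\delta+m_2-m_1^2>0,\qquad \Gamma_+=\delta+\tfrac23-m_2.
\]

The two measurements $y(t)=(n+1)(1-t)^n$ and $y(t)=(n+1)t^n$ have residuals of the same size, $\norm{\chi}^2=n^2/(2n+1)$. For the first, $m_2=2/((n+2)(n+3))\le\frac13$. By Theorem~\ref{thm:vanish}, the minimizer is attractive under vanishing gains for all $n$ and $\delta$, although the residual is unbounded in $n$. For the second, $m_2=(n+1)/(n+3)$. If $\delta<\frac13$ and $n$ is large, then $\Gamma_+<0$ and the minimizer is not attractive. By continuity and Theorem~\ref{thm:const}, the nearby minimizer of $J_\kappa$ is then unstable for all small constant gains.

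\subsection{Inverse potential problems}

In \cite[Section~5.2]{Aalto18}, the potential in $u_{tt}=u_{xx}-\theta u+\tilde f$ on $(0,1)$ is estimated from velocity measurements, with an $H^1$ penalty. Take $\Xs=H_0^1(0,1)\times L^2(0,1)$ with the energy norm and $\Theta=H^1(0,1)$. Only the displacement part of the norm depends on $\theta$, and $C$ acts only on the velocity. So Assumption~\ref{assu} holds on the open set of potentials for which $-\partial_x^2+\theta$ is positive definite. Theorems~\ref{thm:const} and~\ref{thm:vanish} apply at every exactly observable critical point with such a potential. For this problem, convergence with vanishing gains was observed numerically in \cite{Aalto18}.

For an infinite-dimensional instance of Theorem~\ref{thm:global}, let $A(\theta)=i(\Delta-\theta)$ on $\Xs=L^2(\mathbb T^2;\mathbb C)$, with $\Theta=H^2(\mathbb T^2;\mathbb R)$. Let $C$ be the restriction to a nonempty open set. Then $A(\theta)$ is skew-adjoint for all $\theta$, and $\Delta A$ is compact because $H^2$ embeds compactly in $L^\infty$. Bourgain, Burq and Zworski \cite{BBZ} proved that this system is exactly observable for every real potential in $L^2(\mathbb T^2)$ and every $T>0$. Thus Theorem~\ref{thm:global} applies to every measurement $y$.

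\appendix

\section{}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
We use one fixed norm on $\Xs$, and $W,E,G$ denote the blocks of the Hessian $H$ in this norm. Invertibility and positivity of $H$ and $G$ do not depend on this choice.

{\bf Step 1: uniform bounds.}
A closed ball of $\Theta$ is weakly compact, so its image under $\Delta A$ is compact. By Lemma~\ref{lma:smooth}, the operators $\Psi^*\Psi$ and $D_\zeta g_\kappa$ are norm continuous functions of the gain and of $\Delta A(\theta)$. They are invertible by Lemma~\ref{lma:gain} and \eqref{eq:Q}. Their inverses, and by \eqref{eq:Q} also $Q(\theta)^{\pm1}$, are therefore bounded when the gain and $\theta$ are bounded. In particular, the norms $\norm{\cdot}_\theta$ are uniformly equivalent on bounded sets.

A bound on the cost bounds $\theta$, through the penalty term. It then bounds $\zeta$, because $\Psi\zeta=r_\kappa(0,\theta)-r_\kappa(x)$. So sublevel sets are bounded, uniformly for bounded gains.

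The residual depends on $\theta$ only through $\Delta A(\theta)$. By the chain rule and the compactness of $\Delta A$ and its adjoint, the operators $E$ and $G-U_0$ are compact. For the same reason, $x\mapsto p_\kappa(x)-U_0\theta$ maps bounded sets to relatively compact sets.

{\bf Step 2: descent.}
On a bounded set of gains and points, Lemmas~\ref{lma:smooth}, \ref{lma:grad} and~\ref{lma:descent} give
\[
J_\kappa(x')\le J_\kappa(x)-\beta^{-1}\ip{Ud,d}+M\norm{d}^2-\kappa\norm{g'}_{\theta'}^2,
\]
with $M$ independent of $\beta\in(0,1]$. Hence every step length at most $3\delta/(4M)$ passes the test, and the $\beta_j$ are well defined. By \eqref{eq:test} and Lemma~\ref{lma:gain},
\[
J_{\kappa_j}(x_j)\le\exp\Big(2\tau\sum_i|\kappa_{i+1}-\kappa_i|\Big)J_{\kappa_1}(x_1).
\]
Thus all iterates with $J_{\kappa_1}(x_1)<c$ stay in one bounded set, which does not depend on $\beta$. With $\beta_0=3\delta/(4M)$ for this set, we obtain the first claim of (c). In general, $\beta_j\ge\min(\beta,\beta_0/2)$.

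Write $p_j=p_{\kappa_j}(x_j)$ and $g_j=g_{\kappa_j}(\zeta_j,\theta_{j+1})$. From \eqref{eq:test}, \eqref{eq:GN}, \eqref{eq:grad} and Lemma~\ref{lma:smooth} we get, for some $c_1>0$,
\begin{gather}
J_{\kappa_j}(x_j)-J_{\kappa_j}(x_{j+1})\ge c_1\big(\norm{p_j}^2+\kappa_j\norm{g_j}^2\big),\label{eq:A1}\\
\norm{\theta_{j+1}-\theta_j}\le M\norm{p_j},\qquad \norm{\zeta_{j+1}-\zeta_j}\le2\kappa_j\norm{g_j}+M\norm{p_j}^2,\label{eq:A2}\\
\norm{p_\kappa(x_j)}+\norm{g_\kappa(x_j)-g_j}\le M\big(\norm{p_j}+|\kappa_j-\kappa|\big).\label{eq:A3}
\end{gather}
Since $|J_{\kappa_{j+1}}(x_{j+1})-J_{\kappa_j}(x_{j+1})|\le M|\kappa_{j+1}-\kappa_j|$, summation of \eqref{eq:A1} gives
\begin{equation}\label{eq:A4}
\sum_j\big(\norm{p_j}^2+\kappa_j\norm{g_j}^2\big)<\infty.
\end{equation}
Consequently $p_\kappa(x_j)\to0$ and $x_{j+1}-x_j\to0$. As $\sum\kappa_j=\infty$, we also have $g_\kappa(x_j)\to0$ along a subsequence. By the last statement of Step~1, $\theta_j$ converges along a further subsequence. Then so does
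\[
\zeta_j=(D_\zeta g_\kappa)^{-1}\big(g_\kappa(x_j)-g_\kappa(0,\theta_j)\big),
\]
where $D_\zeta g_\kappa$ is evaluated at $\theta_j$. The limit $x^*=(\zeta^*,\theta^*)$ is a critical point of $J_\kappa$. This proves the first claim of (b).

{\bf Step 3: constant gain.}
We use the \L ojasiewicz--Simon inequality \cite[Theorem~1]{Feehan}. It states that if $J$ is real-analytic on a Hilbert space and its Hessian at a critical point $x^*$ is Fredholm of index zero, then
\[
|J(x)-J(x^*)|^{s}\le M\norm{\nabla J(x)}
\]
on a ball around $x^*$, for some $s\in[\frac12,1)$. It applies to $J_\kappa$, because $H$ is a compact perturbation of $\operatorname{diag}(W,U_0)$.

The numbers $e_j=J_\kappa(x_j)-J_\kappa(x^*)$ decrease to zero. With $n_j=\norm{p_j}+\norm{g_j}$, the estimates \eqref{eq:A1}--\eqref{eq:A3} give
\[
e_j-e_{j+1}\ge c_2n_j^2,\qquad \norm{x_{j+1}-x_j}+\norm{\nabla J_\kappa(x_j)}\le Mn_j.
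\]
If some $e_j$ is zero, the sequence is constant from then on. Otherwise, as long as $x_j$ lies in the ball, concavity gives
\[
e_j^{1-s}-e_{j+1}^{1-s}\ge(1-s)e_j^{-s}c_2n_j^2\ge c_3\norm{x_{j+1}-x_j}.
\]
Choose $m$ so that $\norm{x_m-x^*}+e_m^{1-s}/c_3$ is less than the radius of the ball. By induction the later iterates remain in the ball, and $\sum_j\norm{x_{j+1}-x_j}<\infty$. This proves (a).

{\bf Step 4: generic priors.}
We construct a meagre set $\mathcal M$ such that, for $\theta_0\notin\mathcal M$, both $H$ and $G$ are invertible at every critical point of $J_\kappa$.

Let $Z(\theta)=(\Psi^*\Psi)^{-1}\Psi^*r_\kappa(0,\theta)$ be the optimal initial state for the parameter $\theta$, and let $\psi(\theta)=\frac12\norm{r_\kappa(Z(\theta),\theta)}^2$. These functions, and the blocks $W,E,G$ at $(Z(\theta),\theta)$, are analytic in $\theta$ and independent of $\theta_0$. The critical points of $J_\kappa$ are the pairs $(Z(\theta),\theta)$ with
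\[
\Phi(\theta):=\theta+U_0^{-1}\nabla\psi(\theta)=\theta_0.
\]
The derivative $D\Phi=U_0^{-1}(G-E^*W^{-1}E)$ is a compact perturbation of the identity, and it is invertible exactly when $H$ is. By Smale's theorem \cite{Smale}, the critical values of a smooth Fredholm map between separable Banach spaces form a meagre set. Let $\mathcal M_1$ be this set for $\Phi$.

Next let $\mathcal S$ be the closed set of those $\theta$ for which $G$ is not invertible at $(Z(\theta),\theta)$. Choose any prior outside $\mathcal M_1$. The function $\psi\ge0$ is weakly sequentially continuous, being a continuous function of $\Delta A(\theta)$. Hence the cost with this prior has a minimizer $(Z(\bar\theta),\bar\theta)$. There $H$ is nonnegative and invertible, so $G\succ0$ and $\bar\theta\notin\mathcal S$. Since $G-U_0$ is compact, the analytic Fredholm theorem shows that $\mathcal S$ meets every line through $\bar\theta$ in a discrete set. Thus $\mathcal S$ is nowhere dense.

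The set $\mathcal R$ where $D\Phi$ is invertible is a countable union of open sets, each of which $\Phi$ maps homeomorphically onto an open set. So $\Phi(\mathcal S\cap\mathcal R)$ is meagre, and $\mathcal M=\mathcal M_1\cup\Phi(\mathcal S\cap\mathcal R)$ has the required property.

{\bf Step 5: variable gains.}
Let $\theta_0\notin\mathcal M$, and let $x^*$ be the limit point from Step~2. As $H$ and $G$ are invertible at $x^*$, there are $M_0\ge1$ and $R_0>0$ such that, for $\norm{x-x^*}\le R_0$,
\begin{align}
\norm{x-x^*}&\le M_0\big(\norm{p_\kappa(x)}+\norm{g_\kappa(x)}\big),\label{eq:A5}\\
\norm{x-x^*}&\le M_0\big(\norm{p_\kappa(x)}+\norm{\zeta-\zeta^*}\big).\label{eq:A6}
\end{align}
Fix $0<\epsilon<R_0/(4M_0)$. By Step~2 there is $m$ such that $\norm{x_m-x^*}\le\epsilon$ and, for all $j\ge m$,
\begin{gather*}
\norm{x_{j+1}-x_j}\le\frac\epsilon2,\qquad \norm{p_\kappa(x_j)}+\norm{g_\kappa(x_j)-g_j}\le\frac{\epsilon}{2M_0},\\
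\sum_{i\ge m}\Big(\frac{4M_0}{\epsilon}\kappa_i\norm{g_i}^2+M\norm{p_i}^2\Big)\le\frac\epsilon2,
\end{gather*}
with $M$ from \eqref{eq:A2}. By induction and \eqref{eq:A6}, the bound $\norm{x_j-x^*}\le3M_0\epsilon$ holds for $j\ge m$ as long as $\norm{\zeta_j-\zeta^*}\le2\epsilon$.

Suppose that there is a first index $n>m$ with $\norm{\zeta_n-\zeta^*}>2\epsilon$. Let $k$ be the last index in $[m,n)$ with $\norm{\zeta_k-\zeta^*}\le\epsilon$. For $k<j<n$, \eqref{eq:A5} gives $\norm{g_j}\ge\epsilon/(2M_0)$. Then \eqref{eq:A2} implies
\[
\epsilon<\norm{\zeta_n-\zeta_k}\le\frac\epsilon2+\sum_{k<j<n}\Big(\frac{4M_0}{\epsilon}\kappa_j\norm{g_j}^2+M\norm{p_j}^2\Big)\le\epsilon,
\]
a contradiction. Hence $\norm{x_j-x^*}\le3M_0\epsilon$ for all $j\ge m$. Since $\epsilon$ can be arbitrarily small, (b) is proved.

{\bf Step 6: saddle points.}
Let the gain be constant, $\theta_0\notin\mathcal M$ and $\beta\le\beta_0$. By Step~2, $h_\kappa$ maps the bounded open set $\Omega=\{J_\kappa<c\}$ into itself. On $\Omega$, the step $d$ and its derivative are $\Oh(\beta)$, and $\varrho$ is a smooth function of $(x,d)$ that vanishes for $d=0$. By \eqref{eq:grad} and \eqref{eq:energy},
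\[
Dh_\kappa(x)=\bm{S^-(T)S^+(T)&-2\kappa D_\theta g_\kappa(x)\\0&I}+\Oh(\beta)
\]
uniformly on $\Omega$. The leading term has a uniformly bounded inverse, since $S^\pm(-T)$ are bounded on $\Omega$. After decreasing $\beta_0$, the map $h_\kappa$ is therefore a local diffeomorphism on $\Omega$. As $G$ is bounded on $\Omega$, we may also assume that $G\prec\frac2\beta U$ there.

Let $x^*\in\Omega$ be a critical point. If $H\succ0$, it is a strict local minimizer, and it is exponentially attractive by Theorem~\ref{thm:const}. Otherwise $\Gamma_+\succ0$, while $\Gamma_-$ is invertible and has negative spectrum. The proof of Theorem~\ref{thm:const} then shows that the spectrum of $Dh_\kappa(x^*)$ lies in $(-1,1)\cup(1,\infty)$ and meets $(1,\infty)$. By the stable manifold theorem for hyperbolic fixed points in Banach spaces \cite{Irwin}, the points whose orbits stay in a small ball around $x^*$ lie on a Lipschitz graph over a proper closed subspace. This graph is nowhere dense, and so are its preimages under the continuous open maps $h_\kappa^n:\Omega\to\Omega$. Hence the initial guesses whose orbits converge to $x^*$ form a meagre set. The critical points are isolated, so there are at most countably many of them. Together with (a), this proves (c).
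\end{proof}

\end{document}
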